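\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\F}{\mathrm F}
\newcommand{\Ffk}{\mathfrak F}
\newcommand{\Kfk}{\mathfrak K}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\DIS}{\mathbf D_{\mathrm{IS}}}
\renewcommand{\Re}{\mathrm{Re}}

\begin{document}

\title{On the Hardness of VARMA Spectral Estimation by Transportation Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transportation entropy estimator of Zhu and Zorzi, which fits a spectral density $Q^{-1}P^2Q^{-1}$ of order $n$ to an $m$-variate process. The true model is known to minimize the limiting cost of this estimator. We show that this property cannot be upgraded to an efficient guarantee. For every fixed $n\geq6$, finding a model of order $n$ within Itakura--Saito distance $\varepsilon m$ of a given spectrum is NP-hard, even if that spectrum is itself such a model. The order $m$ is optimal, since a convex problem with no moving-average part attains $O(m)$. Polynomially many samples suffice for accurate estimation, but no polynomial-time estimator with values in the model class achieves it unless $\mathrm{NP}=\mathrm{RP}$. We also prove, with no complexity assumption, that for all $m\geq2$ and $n\geq1$ the proposed alternating minimization is inconsistent on an open set of true models.
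\end{abstract}

\section{Introduction}

Much of the appeal of moment methods for Autoregressive Moving-Average (ARMA) processes comes from convexity. In the scalar case, matching covariances and cepstral coefficients yields both the poles and the zeros through a single convex problem \cite{BEL,Enq}, and generalized entropies retain this feature \cite{ZZ-nu}. For vector-valued (VARMA) processes, convex formulations are available when the MA part is prescribed \cite{FPR} or scalar \cite{Zorzi}.

Zhu and Zorzi \cite{ZZ} have recently removed these restrictions by means of a transportation entropy. Their models have the form $Q^{-1}P^2Q^{-1}$, with $P$ and $Q$ positive definite polynomial matrices. The regularized dual problem is strictly convex and uniquely solvable, but its data depend on the choice of a spectral factor. The estimator therefore alternates between the dual problem and an update of the factor. Two facts support this procedure in \cite{ZZ}. First, when the data come from the model class, the true model is a global minimizer of the limiting unregularized cost. Second, one hundred random initializations gave essentially the same estimate in an experiment. It is natural to ask whether the procedure is consistent and, if not, whether another efficient algorithm could take its place.

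We answer both questions in the negative. Theorem~\ref{thm:hard} shows that fitting the model is NP-hard for every fixed order $n\geq6$, even when an exact fit exists and a constant error per channel is tolerated. Up to a constant factor, no efficient algorithm has a better worst-case Itakura--Saito error than a convex problem which simply sets $P=I$. Theorem~\ref{thm:incons} shows that the alternating scheme stays away from the true spectrum on an open set of true models, however long the record, however small the regularization, and however many stages are run. This happens for every $m\geq2$, whereas for $m=1$ the scheme finds the global minimizer in two stages.

The closest negative results known to us concern other parametrizations and other kinds of obstruction. Delchamps \cite{Del} used Morse theory to study the critical points of identification criteria on manifolds of multivariable systems. Zhu \cite{Zhu} exhibited a singular Jacobian in a multivariate moment map. Tsiamis and Pappas \cite{TP} proved that some linear systems require exponentially many samples, while Bakshi \emph{et al.} \cite{BLMY} learn well-conditioned state-space models with inputs in polynomial time. Our lower bound is computational, and it is caused by the form prescribed for the output. Bounds of this type, for so-called proper learning, go back to Pitt and Valiant \cite{PV}. Our starting point is a gap version of satisfiability \cite{Feige}. We are not aware of an earlier hardness or inconsistency result for the estimator of \cite{ZZ}.

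Sec.~\ref{sec:setup} recalls the estimator and gives two upper bounds for comparison. Sec.~\ref{sec:family} encodes a system of Boolean constraints in a spectral density, and Sec.~\ref{sec:hard} derives the lower bound. Sec.~\ref{sec:incons} treats the alternating scheme and does not depend on Secs.~\ref{sec:family} and \ref{sec:hard}. Sec.~\ref{sec:concl} lists the questions left open.

{\em Notation.} We write $z=e^{i\vartheta}$ and $x=\cos\vartheta$ for $\vartheta\in\Tbb=[0,2\pi)$, and $\int$ for integration against $\mathrm d\vartheta/2\pi$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_*$. A polynomial (matrix) of degree at most $n$ is a sum $M=\sum_{|l|\leq n}M_lz^l$ with real coefficients $M_l$. A real-valued scalar polynomial is thus an ordinary polynomial in $x$ of the same degree. A factor of a spectral density $\Phi$ is a square measurable $V$ with $VV^*=\Phi$. For an orthogonal projection $\Pi$ we put $\Pi^\perp=I-\Pi$.

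\section{Transportation entropy estimation}\label{sec:setup}

Let $\Ffk_{m,n}$ be the set of pairs $(P,Q)$ of $m\times m$ polynomial matrices of degree at most $n$ which are positive definite on $\Tbb$ and satisfy $P_0=I$. This is the feasible set of \cite{ZZ}. By the Cauchy--Schwarz inequality $\|P_l\|\leq1$ for all $l$, and so
\begin{equation}\label{Pbound}
0<P\leq(2n+1)I,\qquad \int\tr P=m.
\end{equation}
The spectrum of a feasible pair is
\[
\Scal(P,Q):=Q^{-1}P^2Q^{-1}.
\]
Given a continuous $\Phi>0$ and a factor $V$, the cost in \cite[Sec.~V]{ZZ} is
\begin{align}
&J_\tau(P,Q,V):=\int\|Q^{1/2}(Q^{-1}P-V)\|_\F^2+\tau\int\tr P^{-1}\nonumber\\
&\quad=\int\tr\left[Q^{-1}P^2+Q\Phi-P(V+V^*)+\tau P^{-1}\right].\label{cost}
\end{align}
Here $V$ stands for the product of a canonical factor and an all-pass function. For $\tau>0$ and fixed $V$, the cost is strictly convex on $\Ffk_{m,n}$ and has a unique minimizer \cite[Prop.~2 and Thm.~1]{ZZ}. Its minimizer over the factors of $\Phi$ is $P^{-1}(P\Phi P)^{1/2}$ \cite[Prop.~5]{ZZ}. Stage $\ell\geq1$ of the alternating scheme is
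\begin{equation}\label{scheme}
\begin{aligned}
(P^{(\ell)},Q^{(\ell)})&=\underset{(P,Q)\in\Ffk_{m,n}}{\mathrm{argmin}}\,J_\tau(P,Q,V^{(\ell-1)}),\\
V^{(\ell)}&=(P^{(\ell)})^{-1}(P^{(\ell)}\Phi P^{(\ell)})^{1/2}.
\end{aligned}
\end{equation}
In estimation, $\Phi$ is replaced by the truncated periodogram $\hat\Phi_N$, formed from the sample covariances up to lag $f(N)$ of a record of length $N$. All processes below are zero-mean, stationary and Gaussian.

We measure errors by the Itakura--Saito distance
\[
\DIS(\Phi,\Psi)=\int\left[\tr(\Phi\Psi^{-1})-\log\det(\Phi\Psi^{-1})-m\right].
\]
A lower bound would say little if it relied on exponentially ill-conditioned models. We therefore take the true models from the set $\Kfk_{m,n}(A)$ of feasible pairs with
\[
P\geq I/4,\qquad m^{-A}I\leq Q\leq m^AI\quad\text{on }\Tbb.
\]

\begin{proposition}\label{prop:upper}
Fix $n$ and $A$, and let $\Phi=\Scal(P,Q)$ with $(P,Q)\in\Kfk_{m,n}(A)$.

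(i) The function $R\mapsto\DIS(\Phi,\Scal(I,R))$ is convex, and its infimum over the feasible pairs $(I,R)$ is at most $(2n+3)m$.

(ii) There is an estimator with values in $\Ffk_{m,n}$ which, from a record of length polynomial in $m$ and $1/\varepsilon$, attains $\DIS\leq\varepsilon$ with probability at least $2/3$.
\end{proposition}

\begin{proof}
(i) Up to a constant the function is $\int[\tr(R\Phi R)-2\log\det R]$, which is convex. Its value at $R=Q$ is $\int[\tr P^2-2\log\det P-m]\leq(2n+\log16)m$ by \eqref{Pbound}.

(ii) The norms of $\Phi$, $\Phi^{-1}$ and $\Phi''$ are bounded by a polynomial in $m$. Thus the covariance at lag $l\neq0$ has norm at most $\mathrm{poly}(m)/l^2$. By Isserlis' formula, each entry of a sample covariance has variance at most $2\sup\|\Phi\|^2/N$. Hence
\begin{equation}\label{periodogram}
\mathbb E\sup_\vartheta\|\hat\Phi_N-\Phi\|\leq\mathrm{poly}(m)\left(\frac1{f(N)}+\frac{f(N)}{\sqrt N}\right).
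\end{equation}
Take $f(N)=\lceil N^{1/4}\rceil$ and return a member of the compact set $\Kfk_{m,n}(A)$ whose spectrum is uniformly closest to $\hat\Phi_N$. This at most doubles the uniform error. The claim follows from Markov's inequality and the bound on $\Phi^{-1}$.
\end{proof}

\section{A family of hard spectra}\label{sec:family}

In this section and the next, $n\geq6$ is fixed. The letter $C$ denotes positive constants depending only on $n$, and $\Omega$ is the arc $\{\vartheta:x\geq1/2\}$.

The construction has three ingredients. A bivariate spectrum whose models contain a free sign stores one bit. An all-pass filter mixes many copies of it, and the mixed model is feasible only if the signs satisfy prescribed linear equations. Finally, spectral peaks at different frequencies force every good model to treat the copies separately.

\subsection{A bivariate block}

Let
\[
D=\diag(2,\tfrac12),\qquad d=\tfrac18\left[(x+6)^2+1\right].
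\]
The density $D/d$ describes two independent AR processes. For $s=\pm1$ define
\[
P^s=\begin{bmatrix}1+x/2&sz/2\\ sz^{-1}/2&1-x/2\end{bmatrix},\quad
K^s=(P^s)^2+\tfrac{3-x^2}{4}D^{-1}.
\]
Since $\tr P^s=2$ and $\det P^s=(3-x^2)/4$, we also have
\begin{equation}\label{Ks}
K^s=2P^s+\tfrac{3-x^2}{4}(D^{-1}-I).
\end{equation}
Both $P^s$ and $K^s$ lie between $I/4$ and $5I$.

We shall use two identities. As $\det D=1$, the Cayley--Hamilton theorem gives, for every $2\times2$ matrix $K$,
\begin{equation}\label{CH}
KDK=\tr(KD)K-(\det K)D^{-1}.
\end{equation}
If $P$ is Hermitian with diagonal $(1+\alpha,1-\alpha)$ and $(1,2)$ entry $c$, then
\begin{equation}\label{trace2}
\tr(P^2D)+2\det P=\tfrac12\left[(\alpha+3)^2+|c|^2\right].
\end{equation}
Expanding $K^sDK^s$, applying \eqref{CH} to $(P^s)^2$, and using \eqref{trace2}, we obtain
\begin{equation}\label{block}
K^sDK^s=d\,(P^s)^2.
\end{equation}
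Thus both signs give the spectrum $D/d$. The next lemma is a converse.

\begin{lemma}\label{lem:rigid}
Let $P$ and $K$ be Hermitian $2\times2$ polynomial matrices, positive semidefinite on $\Omega$, with $(1,2)$ entries $c=\sum c_lz^l$ and $y=\sum y_lz^l$. Suppose that $K$ has degree at most two, $KDK=dP^2$ on $\Omega$, $P_0=I$, and $c_{-1}=y_2=0$. Then $2c_1+y_{-2}=\pm1$.
\end{lemma}

\begin{proof}
Polynomial identities on $\Omega$ hold everywhere. Put $\delta=\det P$ and $t=\tr P$. Taking determinants and using semidefiniteness, we get $\det K=d\delta$, so $\delta$ has degree at most two. By \eqref{CH},
\[
\tr(KD)K=d(P^2+\delta D^{-1}).
\]
Multiplying by $D$ and taking traces gives
\begin{equation}\label{trsq}
[\tr(KD)]^2=d\,[\tr(P^2D)+2\delta].
\end{equation}
The quadratic $d$ is irreducible in $\mathbb R[x]$. Hence $\tr(KD)=\mu d$ for a constant $\mu$, which is positive because $K\not\equiv0$. It follows that
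\begin{equation}\label{muK}
\mu K=tP+\delta(D^{-1}-I).
\end{equation}
In particular $\mu y=tc$ and $t^2=\mu\tr K-\delta/2$, so $t$ has degree at most one.

If $c\equiv0$, then $y\equiv0$ and $2K_{11}^2=dP_{11}^2$ with $P_{11}\not\equiv0$. This is impossible since $d$ is irreducible. If $t$ has degree one, then $c$ has degree at most one, and $c_0=c_{-1}=0$ gives $c=c_1z$. Then $\mu y_2=t_1c_1\neq0$, a contradiction. Therefore $t\equiv2$.

Now \eqref{muK} shows that $P$ has degree at most two and that $c=\mu y/2=c_1z+c_{-2}z^{-2}$. Write $P_{11}=1+\alpha$, so that $\delta=1-\alpha^2-|c|^2$. Since $|c|^2$ has degree at most three, so has $\alpha^2$. As $\int\alpha=0$, we get $\alpha=ax$ for a constant $a$. Then $|c|^2$ has degree at most two, which means $c_1c_{-2}=0$. By \eqref{trace2} and \eqref{trsq},
\[
\tfrac{\mu^2}{4}\left[(x+6)^2+1\right]=(ax+3)^2+(c_1+c_{-2})^2.
\]
Comparing coefficients yields $a=1/2$, $\mu=1$ and $(c_1+c_{-2})^2=1/4$. Finally $y_{-2}=2c_{-2}$.
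\end{proof}

\begin{lemma}\label{lem:stable}
There is $\varepsilon_0>0$ with the following property. Let $P$ and $K$ be Hermitian $2\times2$ polynomial matrices of degrees at most $n+1$ and $3$, with $(1,2)$ entries $c$ and $y$. Suppose that $0\leq P\leq(2n+1)I$ on $\Tbb$, that $K\geq-\varepsilon_0I$ on $\Omega$, and that
\begin{multline}\label{defect}
\int_\Omega\|P-(KDK/d)^{1/2}\|_*+\|P_0-I\|_\F^2\\
+\|K_3\|_\F^2+c_{-1}^2+y_2^2\leq\varepsilon_0.
\end{multline}
Then $2c_1+y_{-2}$ is within $1/20$ of $1$ or $-1$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\varepsilon_0\to0$. The coefficients of $P$ are bounded. So are those of $K$, because \eqref{defect} bounds $\int_\Omega\|K\|$. A limit point contradicts Lemma~\ref{lem:rigid}.
\end{proof}

\subsection{Encoding the constraints}

A \emph{system} consists of variables $s_a\in\{\pm1\}$ and $L$ constraints. A constraint $\gamma$ involves three distinct variables with given signs $\sigma_{\gamma a}$. It requires that the three numbers $\sigma_{\gamma a}s_a$ be not all equal, that is,
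\[
\textstyle\sum_{a\in\gamma}\sigma_{\gamma a}s_a=\pm1.
\]
Each variable occurs in at least one and at most ten constraints. The following fact is standard; we include the derivation to obtain this exact format.

\begin{lemma}\label{lem:gap}
For some $\kappa>0$, it is NP-hard to distinguish satisfiable systems from systems in which every assignment violates at least $\kappa L$ constraints.
\end{lemma}

\begin{proof}
By \cite[Prop.~2.1.2]{Feige}, the corresponding statement holds for CNF formulas with three distinct variables in each clause and five occurrences of each variable. Represent a Boolean variable by two signs $u_a,r_a$, declaring it true when $u_a\neq r_a$, and represent its literals by $\pm u_a$. For a clause with literals $l_1,l_2,l_3$, introduce new signs $r,w$ and the not-all-equal constraints $(l_1,l_2,w)$ and $(-w,l_3,r)$. Both can be met by a choice of $w$ exactly when some $l_i$ differs from $r$. For each variable $a$ of the clause, add $(r,-r_a,w')$ and $(r,-r_a,-w')$ with a new sign $w'$. These hold exactly when $r=r_a$. The construction preserves satisfiability, and every false clause violates one of its eight constraints.
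\end{proof}

Given a system, create one \emph{site} $a$ for each variable, and four sites $(\gamma,*)$ and $(\gamma,a)$, $a\in\gamma$, for each constraint. Assign three coordinates to each site. The total number $k$ of coordinates satisfies $12L\leq k\leq21L$. For a site $b$, let $e_b\in\mathbb R^k$ be the indicator vector of its three coordinates, and put
\begin{align*}
g_{\gamma a}&=\sigma_{\gamma a}e_a+e_{(\gamma,a)}+e_{(\gamma,*)},\\
h_\gamma&=e_{(\gamma,*)}+\textstyle\sum_{a\in\gamma}\left(e_a+e_{(\gamma,a)}\right).
\end{align*}
Let $G$ and $H$ be the matrices with columns $g_{\gamma a}$ and $h_\gamma$. Their rows and columns have boundedly many nonzero entries, all equal to $\pm1$, so $\|G\|,\|H\|\leq C$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the ranges of $G$ and $H$. They are rational and computable in polynomial time. Both ranges consist of vectors which are constant on each site, and hence
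\begin{equation}\label{third}
0\leq(\Pi_1)_{jj}\leq\tfrac13,\qquad0\leq(\Pi_2)_{jj}\leq\tfrac13.
\end{equation}
A real diagonal $k\times k$ matrix $\Lambda$ \emph{induces} an assignment: $s_a$ is the sign of the entry of $\Lambda$ at the first coordinate of the site $a$, with either sign allowed at zero.

\begin{lemma}\label{lem:proj}
Let $\Lambda$ be real and diagonal.

(i) If the system is satisfiable, then $\Pi_1^\perp S\Pi_2=0$ for some diagonal $S$ with diagonal entries $\pm1$.

(ii) $\|\Lambda\|_\F\leq C\|\Pi_2^\perp\Lambda\Pi_1\|_\F$.

(iii) If all but $b$ diagonal entries of $\Lambda$ are within $1/10$ of $\pm1$, the induced assignment violates at most $C(b+\|\Pi_1^\perp\Lambda\Pi_2\|_\F^2)$ constraints.
\end{lemma}

\begin{proof}
(i) Given a satisfying assignment, let $S$ equal $s_a$ on the site $a$, $\sigma_{\gamma a}s_a$ on $(\gamma,a)$, and $\sum_a\sigma_{\gamma a}s_a$ on $(\gamma,*)$. Then $Sh_\gamma=\sum_{a\in\gamma}\sigma_{\gamma a}s_ag_{\gamma a}$.

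(ii) Write $\Pi_2\Lambda g_{\gamma a}=\sum_{\gamma'}\mu_{\gamma'}h_{\gamma'}$ and $e=\|\Pi_2^\perp\Lambda g_{\gamma a}\|$. Every constraint $\gamma'$ has a site $(\gamma',a')$ outside the support of $g_{\gamma a}$. The sum equals $\mu_{\gamma'}$ there, so $|\mu_{\gamma'}|\leq e$. Hence the entries of $\Lambda$ on the support of $g_{\gamma a}$ are at most $11e$ in modulus. These supports have size nine and cover all coordinates. Thus $\|\Lambda\|_\F\leq33\|\Pi_2^\perp\Lambda G\|_\F$, and $G=\Pi_1G$ gives the claim.

(iii) Identify each site with its first coordinate. Every $v$ in the range of $G$ satisfies
\[
v_a=\sum_{\gamma'\ni a}\sigma_{\gamma'a}v_{(\gamma',a)},\qquad v_{(\gamma,*)}=\sum_{a\in\gamma}v_{(\gamma,a)}.
\]
Each relation has at most eleven terms. Evaluating them on $\Lambda h_\gamma$, we find that the diagonal entries of $\Lambda$ satisfy
\[
\lambda_a=\sigma_{\gamma a}\lambda_{(\gamma,a)}\ \ (a\in\gamma),\qquad\lambda_{(\gamma,*)}=\sum_{a\in\gamma}\lambda_{(\gamma,a)}
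\]
up to errors of at most $4\|\Pi_1^\perp\Lambda h_\gamma\|$. Suppose that this norm is at most $1/10$ and that the seven entries are within $1/10$ of $\pm1$. Their signs then satisfy the same equations with integer errors smaller than one, so $\gamma$ is satisfied. The number of remaining constraints is at most $10b+100\|\Pi_1^\perp\Lambda H\|_\F^2$.
\end{proof}

\subsection{The spectral density}

Set $m=2k$ and pair channel $j$ with channel $k+j$. For an $m\times m$ matrix $M$, let $M_{[ij]}$ be the $2\times2$ submatrix with rows $i,k+i$ and columns $j,k+j$. We write $\bigoplus_jB_j$ for the matrix with $M_{[jj]}=B_j$ and $M_{[ij]}=0$ for $i\neq j$. Its four $k\times k$ blocks are diagonal. Define
\begin{gather*}
\Pi=\diag(\Pi_1,\Pi_2),\qquad\Theta=\Pi^\perp+z\Pi,\\
r_j=\left(x+\tfrac j{2k}\right)^4(1+x)^{n-6},\qquad q_j=r_j+\eta,
\end{gather*}
where $\eta=k^{-B}$. The positive integer $B$ depends only on $n$ and is chosen in the proof of Proposition~\ref{prop:sound}. The matrix $\Theta$ is unitary on $\Tbb$. The spectral density of the system is
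\begin{equation}\label{Phi}
\Phi=\Theta\tilde\Phi\Theta^*,\qquad\tilde\Phi=\bigoplus_{j=1}^k\frac{D}{d\,q_j^2}.
\end{equation}
It is a rational function with rational coefficients, it is computable in polynomial time, and $\Phi\geq C^{-1}I$.

\begin{proposition}\label{prop:complete}
If the system is satisfiable, then $\Phi=\Scal(P,Q)$ for some $(P,Q)\in\Kfk_{m,n}(A)$, where $A$ depends only on $n$.
\end{proposition}

\begin{proof}
Take $S=\diag(s_1,\dots,s_k)$ from Lemma~\ref{lem:proj}(i) and set
\[
P=\Theta\Big(\bigoplus_jP^{s_j}\Big)\Theta^*,\qquad Q=\Theta\Big(\bigoplus_jq_jK^{s_j}\Big)\Theta^*.
\]
Then $Q\Phi Q=P^2$ by \eqref{block}. Moreover $P\geq I/4$ and $\eta I/4\leq Q\leq CI$. It remains to check the normalization and the degrees.

The two diagonal $k\times k$ blocks of $\bigoplus_jP^{s_j}$ are scalar, so $\Theta$ leaves them unchanged. The upper right block becomes
\[
\tfrac z2(\Pi_1^\perp+z\Pi_1)S(\Pi_2^\perp+z^{-1}\Pi_2).
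\]
It involves only $1,z,z^2$, and its constant term is $\Pi_1^\perp S\Pi_2/2=0$. Thus $P_0=I$ and $P$ has degree at most two. By \eqref{Ks}, the same computation shows that $K=\Theta(\bigoplus_jK^{s_j})\Theta^*$ has degree at most two. Each $q_j-x^{n-2}$ has degree at most $n-3$, and conjugation by $\Theta$ raises degrees by at most one. Hence $Q-x^{n-2}K$ has degree at most $n$, and so has $Q$.
\end{proof}

\section{Computational lower bound}\label{sec:hard}

We now show that any reasonable fit to \eqref{Phi} reveals a good assignment. Both of our error criteria control the quantity
\[
\Delta(P,Q,V):=\left(\int\|P-QV\|_*^2\right)^{1/2}.
\]

\begin{lemma}\label{lem:Delta}
Let $\Phi$ be given by \eqref{Phi}, $(P,Q)\in\Ffk_{m,n}$ and $\varepsilon\leq1$. If
\begin{equation}\label{goodfit}
\min_VJ_0(P,Q,V)\leq\varepsilon m\quad\text{or}\quad\DIS(\Phi,\Scal(P,Q))\leq\varepsilon m,
\end{equation}
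then $\Delta(P,Q,V)\leq C\sqrt\varepsilon\,m$ for some factor $V$ of $\Phi$.
\end{lemma}

\begin{proof}
In the first case take the minimizing $V$. H\"older's inequality gives
\[
\|P-QV\|_*^2\leq(\tr Q)\,\|Q^{1/2}(Q^{-1}P-V)\|_\F^2.
\]
Since $\tr Q$ is a positive polynomial and $\Phi\geq C^{-1}I$,
\[
\sup\tr Q\leq(2n+1)\int\tr Q\leq C\int\|QV\|_*\leq C(m+\Delta).
\]
Thus $\Delta^2\leq C(m+\Delta)\varepsilon m$, which implies the claim.

In the second case let $Z=(P^{-1}Q\Phi QP^{-1})^{1/2}$ and $V=Q^{-1}PZ$. Then $VV^*=\Phi$ and
\[
\|P-QV\|_*^2\leq\|P\|_\F^2\|I-Z\|_\F^2\leq Cm\|I-Z\|_\F^2.
\]
The integrand of $\DIS$ is the sum of $\zeta^2-2\log\zeta-1$ over the eigenvalues $\zeta$ of $Z$, and each term is at least $(\zeta-1)^2$.
\end{proof}

For a feasible pair put $\tilde P=\Theta^*P\Theta$ and $\tilde Q=\Theta^*Q\Theta$. These have degree at most $n+1$. Let $\Lambda(P,Q)$ be the diagonal matrix with entries
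\begin{equation}\label{decode}
\lambda_j=\big(2\tilde P_1+2^{n-2}\tilde Q_{-n}\big)_{j,k+j},\qquad j=1,\dots,k.
\end{equation}

\begin{proposition}\label{prop:sound}
There are $B$, $k_0$ and $\varepsilon_1>0$, depending only on $n$, with the following property. If $k\geq k_0$, $(P,Q)\in\Ffk_{m,n}$, and $\Delta(P,Q,V)\leq\varepsilon_1m$ for a factor $V$ of \eqref{Phi}, then the assignment induced by $\Lambda(P,Q)$ violates fewer than $\kappa L$ constraints.
\end{proposition}

\begin{proof}
Let $\varepsilon_1\leq1$ and $\rho=\sqrt{\varepsilon_1}+1/k$. The constants $C$ below do not depend on $\varepsilon_1$ or $B$. Write $\Theta^*V\Theta=\tilde\Phi^{1/2}U$ with $U$ unitary, so that
\[
\|P-QV\|_*=\|\tilde P-\tilde Q\tilde\Phi^{1/2}U\|_*.
\]

\emph{Step 1: the peaks decouple $\tilde Q$.} By \eqref{Pbound} we have $\int\|\tilde Q\tilde\Phi^{1/2}\|_\F^2\leq Cm^2$. As $\tilde Q$ is Hermitian, every entry $f$ of $\tilde Q_{[ij]}$ satisfies
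\begin{equation}\label{peaks}
\int|f|^2/q_i^2\leq Cm^2,\qquad\int|f|^2/q_j^2\leq Cm^2.
\end{equation}
As a function of $\vartheta$, the polynomial $r_j$ has two zeros of order four where $x=-j/(2k)$. If $n>6$ it also has a zero of order $2(n-6)$ at $\pi$. Let $\vartheta_0$ be one of these zeros, $\nu$ its order, and $h=\eta^{1/\nu}$. On $|\vartheta-\vartheta_0|\leq h$ we have $q_j\leq C\eta$, so the $L^2$ norm of $f$ on this arc is at most $Cm\eta$.

In the variable $v=\tan((\vartheta-\vartheta_0)/2)$, the function $(1+v^2)^{n+1}f$ is an ordinary polynomial of degree at most $2n+2$. Rescaling $v$ by $h$ and using the equivalence of norms on such polynomials, we obtain for $0\leq l<\nu$
\[
|f^{(l)}(\vartheta_0)|\leq Cm\eta h^{-l-1/2}\leq Cm\eta^{1/(4n)}.
\]
The same holds at the zeros of $r_i$.

If $i\neq j$, this controls $16+2(n-6)=2n+4$ Hermite data, at nodes which are at least $1/(2k)$ apart. Since $z^{n+1}f$ is an ordinary polynomial in $z$ of degree at most $2n+2$, Hermite interpolation bounds all its coefficients by $Ck^C\eta^{1/(4n)}$. If $i=j$, subtracting the Hermite interpolant at the zeros of $r_j$ shows that $f$ is within $Cm\eta^{1/(4n)}$ of a multiple of $r_j$. Let $r_jK_j$ be the entrywise $L^2$ projection of $\tilde Q_{[jj]}$ onto the multiples of $r_j$ of degree at most $n+1$. Then $K_j$ is a Hermitian polynomial matrix of degree at most three, and its coefficients $K_{j,l}$ have norm at most $Cm$.

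Put $\bar Q=\bigoplus_jr_jK_j$. We fix $B\geq3$ so large that, for all large $k$,
\begin{equation}\label{Qbar}
\sup_\vartheta\|\tilde Q-\bar Q\|_*\leq1/k.
\end{equation}
On $\Omega$ we have $r_j\geq1/16$ and $|r_j/q_j-1|\leq16\eta$. With $M=\bigoplus_jK_jD^{1/2}/\sqrt d$, it follows that on $\Omega$
\begin{equation}\label{onOmega}
K_j\geq-\tfrac{16}kI,\qquad\|\tilde Q\tilde\Phi^{1/2}-M\|_*\leq C/k.
\end{equation}

\emph{Step 2: $\tilde P$ decouples on average.} Let
\[
T=(MM^*)^{1/2}=\bigoplus_j(K_jDK_j/d)^{1/2},
\]
and write $MU=TU'$ with $U'$ unitary. The function $e=\|\tilde P-TU'\|_*$ satisfies $\int_\Omega e\leq\varepsilon_1m+C/k$. Pointwise, $\tr T\leq\tr P+e$ and $\Re\tr(TU')\geq\tr P-e$. Therefore
\[
\|T^{1/2}(I-U')\|_\F^2=2\tr T-2\Re\tr(TU')\leq4e,
\]
and $\|\tilde P-T\|_*\leq e+2\sqrt{e(\tr P+e)}$. The Cauchy--Schwarz inequality now gives $\int_\Omega\|\tilde P-T\|_*\leq C\rho k$.

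Put $\bar P=\bigoplus_j\tilde P_{[jj]}$. Passing to the block-diagonal part does not increase the nuclear norm, so
\begin{equation}\label{blockfit}
\sum_j\int_\Omega\|\tilde P_{[jj]}-(K_jDK_j/d)^{1/2}\|_*\leq C\rho k.
\end{equation}
Hence $\int_\Omega\|\tilde P-\bar P\|_*\leq C\rho k$. By \eqref{Pbound} we have $\|\tilde P-\bar P\|_\F^2\leq C\|\tilde P-\bar P\|_*$. The $L^2(\Omega)$ norm and the coefficient norm are equivalent on scalar polynomials of degree at most $n+1$. Applying this entry by entry,
\begin{equation}\label{Pbar}
\sum_l\|\tilde P_l-\bar P_l\|_\F^2\leq C\rho k.
\end{equation}

\emph{Step 3: feasibility gives linear constraints.} For a polynomial matrix $R$, the coefficient of $z^l$ in $\Theta^*R\Theta$ is
\[
\Pi R_l\Pi+\Pi^\perp R_l\Pi^\perp+\Pi^\perp R_{l-1}\Pi+\Pi R_{l+1}\Pi^\perp.
\]
Define $\mathcal D(X)=\Pi X\Pi-\Pi^\perp X\Pi^\perp=\Pi X+X\Pi-X$, a contraction in the Frobenius norm. Since $P_0=I$ and $Q$ has degree at most $n$,
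\begin{align}
\mathcal D(\tilde P_0-I)&=0,&\mathcal D(\tilde Q_{n+1})&=0,\label{lin1}\\
\Pi^\perp\tilde P_1\Pi&=0,&\Pi^\perp\tilde Q_{-n}\Pi&=0.\label{lin2}
\end{align}
By \eqref{Qbar} and \eqref{Pbar}, these relations hold for $\bar P$ and $\bar Q$ with squared Frobenius errors at most $C\rho k$.

If $X=\bigoplus_jX_j$ and $a,b\in\{j,k+j\}$, then $\mathcal D(X)_{ab}=(\Pi_{aa}+\Pi_{bb}-1)X_{ab}$. Thus $\|X\|_\F\leq3\|\mathcal D(X)\|_\F$ by \eqref{third}. As $\bar Q_{n+1}=2^{2-n}\bigoplus_jK_{j,3}$, relation \eqref{lin1} yields
\begin{equation}\label{small1}
\|\bar P_0-I\|_\F^2+\sum_j\|K_{j,3}\|_\F^2\leq C\rho k.
\end{equation}
The $j$-th block of $2^{n-2}\bar Q_{-n}$ differs from $K_{j,-2}$ by at most $C\|K_{j,3}\|_\F$. Consequently
\begin{equation}\label{Qn}
\Big\|2^{n-2}\tilde Q_{-n}-\bigoplus_jK_{j,-2}\Big\|_\F^2\leq C\rho k.
\end{equation}

Let $\sum_lc_{j,l}z^l$ and $\sum_ly_{j,l}z^l$ be the $(1,2)$ entries of $\tilde P_{[jj]}$ and $K_j$. The lower left $k\times k$ blocks of $\bar P_1$ and $\bigoplus_jK_{j,-2}$ are $\diag(c_{j,-1})$ and $\diag(y_{j,2})$. The lower left blocks of \eqref{lin2} and Lemma~\ref{lem:proj}(ii) therefore give
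\begin{equation}\label{small2}
\sum_j\left(c_{j,-1}^2+y_{j,2}^2\right)\leq C\rho k.
\end{equation}
The upper right blocks of \eqref{lin2}, together with \eqref{Pbar} and \eqref{Qn}, give for $\Lambda=\Lambda(P,Q)$
\begin{equation}\label{small3}
\|\Pi_1^\perp\Lambda\Pi_2\|_\F^2+\sum_j(\lambda_j-2c_{j,1}-y_{j,-2})^2\leq C\rho k.
\end{equation}

\emph{Step 4: rounding.} Let $k\geq16/\varepsilon_0$. By \eqref{onOmega}, \eqref{blockfit}, \eqref{small1} and \eqref{small2}, the pair $(\tilde P_{[jj]},K_j)$ satisfies the hypotheses of Lemma~\ref{lem:stable} for all but $C\rho k$ indices $j$. In view of \eqref{small3}, all but $C\rho k$ of the $\lambda_j$ are within $1/10$ of $\pm1$. By Lemma~\ref{lem:proj}(iii), the induced assignment violates at most $C\rho k\leq21C\rho L$ constraints. This is less than $\kappa L$ when $\varepsilon_1$ is small and $k_0$ is large.
\end{proof}

In the following theorem, spectra are given as rational functions with rational coefficients, and samples are rounded to polynomially many bits.

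\begin{theorem}\label{thm:hard}
For every $n\geq6$ there are constants $A$ and $\varepsilon>0$ such that the following hold.

(a) It is NP-hard to distinguish spectral densities in $\Scal(\Kfk_{m,n}(A))$ from those for which no $(P,Q)\in\Ffk_{m,n}$ satisfies \eqref{goodfit}.

(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every given $\Phi\in\Scal(\Kfk_{m,n}(A))$, a pair in $\Ffk_{m,n}$ satisfying \eqref{goodfit}.

(c) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized estimator running in time polynomial in $m$ finds such a pair with probability at least $2/3$, for every $\Phi\in\Scal(\Kfk_{m,n}(A))$, from a sample path of the process with spectrum $\Phi$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Delta}, we can choose $\varepsilon$ so that \eqref{goodfit} implies $\Delta\leq\varepsilon_1m$ for the densities \eqref{Phi}. Given a system, take disjoint copies of it until $k\geq k_0$, and construct \eqref{Phi}. If the system is satisfiable, then $\Phi\in\Scal(\Kfk_{m,n}(A))$ by Proposition~\ref{prop:complete}. If every assignment violates at least $\kappa L$ constraints, then no feasible pair satisfies \eqref{goodfit}, by Proposition~\ref{prop:sound}. Lemma~\ref{lem:gap} gives (a).

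For (b), run the algorithm on $\Phi$ up to its time bound, and compute \eqref{decode} from its output. Accept if the induced assignment violates fewer than $\kappa L$ constraints. This solves the problem in Lemma~\ref{lem:gap}.

For (c), we do the same with simulated data. Since $q_j\geq\eta$ on $\Tbb$, the density $\Phi$ is analytic and polynomially bounded on an annulus of width $\eta/C$ around the unit circle. The trapezoidal rule thus gives polynomially many covariance lags to polynomially many bits in polynomial time. The covariance matrix of a record has its eigenvalues between $C^{-1}$ and $C\eta^{-2}$. A Cholesky factorization then lets us sample the rounded record within total variation distance $1/10$ in polynomial time. Satisfiable systems are accepted with probability greater than $1/2$, and systems of the other kind are never accepted.
\end{proof}

Since $J_\tau\geq J_0$, the theorem covers the regularized cost as well. The true pair has cost at most $4\tau m$, yet reaching $\varepsilon m$ is hard no matter how small $\tau$ is. This applies to the scheme \eqref{scheme} with any polynomial-time strategy of initializations and restarts. By Proposition~\ref{prop:upper}(i), the Itakura--Saito threshold in (b) has the optimal order in $m$. By Proposition~\ref{prop:upper}(ii), the obstruction in (c) is not a shortage of data.

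\begin{remark}
The theorem concerns estimators whose output is a model of order $n$, as in \cite{ZZ}. It does not apply to the periodogram or to models of higher order. Indeed, replacing $z$ by $z^2$ in the off-diagonal entries of $P^s$ turns the construction of Proposition~\ref{prop:complete} into an exact model of order $n+1$, for any choice of signs. We also note that $\varepsilon$ comes from a compactness argument and has not been evaluated.
\end{remark}

\section{Inconsistency of the alternating scheme}\label{sec:incons}

Theorem~\ref{thm:hard} needs a complexity assumption and many channels. For the scheme \eqref{scheme} itself neither is necessary. In this section $m\geq2$ and $n\geq1$ are arbitrary.

\textbf{Initialization assumption:} The scheme starts from $V^{(0)}=\mathcal I(\Phi)$. The map $\mathcal I$ assigns a factor to each continuous positive definite density, is continuous from the uniform norm to $L^2$, and sends diagonal densities to diagonal factors.

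Both default initializations in \cite{ZZ} are of this kind. This is clear for the pointwise Cholesky factor. For the minimum phase factor, normalized by a triangular leading coefficient with positive diagonal, continuity follows from \cite{Barclay}.

The idea is to find a spectrum with two different models, one diagonal and one not. We then perturb the second model, while the scheme remains trapped near the first.

Put $u=\frac14\cos n\vartheta$, $t_1=3+5u$ and $t_2=1+3u$. For $\alpha\in[0,1]$ let $c=\gamma_1\cos n\vartheta+i\gamma_2\sin n\vartheta$, where $\gamma_1,\gamma_2>0$ are determined by
\[
|c|^2=\tfrac47+\left(\alpha(2-\alpha)-\tfrac{15}7\right)u^2.
\]
The right-hand side is positive because $u^2\leq1/16$. Define
\[
P_\alpha=\begin{bmatrix}1+\alpha u&c\\ \bar c&1+(2-\alpha)u\end{bmatrix},\quad
Q_\alpha=P_\alpha+\tfrac17\begin{bmatrix}-t_2&0\\0&t_1\end{bmatrix}.
\]
With $w=2+(\alpha+3)u$, set
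\[
d_\alpha=w^2+|c|^2=\tfrac{32}7+(12+4\alpha)u+\left(8\alpha+\tfrac{48}7\right)u^2.
\]
Direct multiplication gives $\det P_\alpha=t_1t_2/7$, $\det Q_\alpha=d_\alpha/7$, and
\[
Q_\alpha^{-1}P_\alpha=\frac1{d_\alpha}\begin{bmatrix}t_1&0\\0&t_2\end{bmatrix}\begin{bmatrix}w&c\\-\bar c&w\end{bmatrix}.
\]
The determinants and the $(2,2)$ entries are positive, so the pair is feasible. Its spectrum is
\[
\Phi_\alpha=\diag(t_1^2,t_2^2)/d_\alpha.
\]
The discriminant of $d_\alpha$ with respect to $u$ is $16(\alpha-\frac37)(\alpha-\frac{19}7)$. At $\alpha=3/7$ we have $d_\alpha=q^2$ with $q=\sqrt{8/7}\,(2+3u)$. Hence $\Phi^\circ:=\Phi_{3/7}$ also has the diagonal model
\[
P^\circ=\diag(t_1/3,\,t_2),\qquad Q^\circ=\diag(q/3,\,q).
\]
If $m>2$, we append to $P_\alpha$ and $P^\circ$ the diagonal entries $1+u$, and to $Q_\alpha$ and $Q^\circ$ the diagonal entries $10^j(j+u)$, for $j=3,\dots,m$. We keep the same symbols. The diagonal entries of $\Phi^\circ$ satisfy
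\begin{equation}\label{order}
\varphi_1>\varphi_2>\dots>\varphi_m\quad\text{on }\Tbb.
\end{equation}

\begin{lemma}\label{lem:ball}
There is a closed Euclidean ball $\Bcal\subset\Ffk_{m,n}$, centered at $(P^\circ,Q^\circ)$, on which $\Scal$ is injective. Moreover, $\Phi_\alpha\notin\Scal(\Bcal)$ for $3/7<\alpha\leq1$.
\end{lemma}

\begin{proof}
For the first claim it suffices to show that the differential of $\Scal$ at the center is injective. Let $p_i,q_i$ be the diagonal entries of $P^\circ,Q^\circ$. Differentiating $Q\Phi Q=P^2$, we see that a vector $(\dot P,\dot Q)$ in the kernel satisfies
\[
\dot P_{ij}=g_{ij}\dot Q_{ij},\qquad g_{ij}=\frac{p_i^2/q_i+p_j^2/q_j}{p_i+p_j}.
\]
If $i=j$, then $g_{ii}=p_i/q_i$ is a quotient of coprime polynomials of degree $n$. Thus $\dot P_{ii}$ is a constant multiple of $p_i$. It has mean zero, so $\dot P_{ii}=\dot Q_{ii}=0$.

If $i\neq j$, then $g_{ij}$, as a function of $u$, has two distinct real poles outside $[-\frac14,\frac14]$. For $\{i,j\}=\{1,2\}$ these are $-2/3$ and $-3/7$, because $t_1^2/3+t_2^2$ has no real zero. In the other cases they are the zeros of $q_i$ and $q_j$. Hence $\dot Q_{ij}$ vanishes at $4n$ nonzero values of $z$. A nonzero polynomial of degree at most $n$ has at most $2n$ such zeros, so $\dot Q_{ij}=\dot P_{ij}=0$.

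The ball is invariant under conjugation by diagonal sign matrices. By injectivity, a pair in $\Bcal$ with a diagonal spectrum is itself diagonal. If that spectrum were $\Phi_\alpha$, then $d_\alpha$ would be the square of a rational function of $x$. For $3/7<\alpha\leq1$, however, $d_\alpha$ has two simple nonreal roots in $u$. Its roots in $x$ are then simple too, since the critical values of a Chebyshev polynomial are real.
\end{proof}

The first stage of the scheme may approach the boundary of the feasible set when $\tau$ is small. The next lemma controls its outcome uniformly in $\tau$.

\begin{lemma}\label{lem:first}
Let $\Phi_\nu\to\Phi^\circ$ uniformly and let $\tau_\nu\in(0,1]$. The factors $V^{(1)}_\nu$ produced by \eqref{scheme} from these data converge to $(\Phi^\circ)^{1/2}$ in $L^2$.
\end{lemma}

\begin{proof}
We drop the index $\nu$ from the first-stage minimizer $(P,Q)$, and write $J$ for the first-stage cost. The inequality $J(P,Q)\leq J(I,I)$, with \eqref{Pbound} and \eqref{cost}, bounds $\int\tr Q$ and $\int\tr Q^{-1}P^2$. It is therefore enough to prove the claim along subsequences on which $(P,Q)$ converges, say to $(P',Q')$. Let $p_i,q_i\geq0$ be the diagonal entries of $P',Q'$.

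Let $P_d,Q_d$ be the diagonal parts of $P,Q$. They form a feasible pair, and $\tr P_d^{-1}\leq\tr P^{-1}$. Moreover,
\begin{align*}
E&:=\int\tr\left(Q^{-1}P^2-Q_d^{-1}P_d^2\right)\\
&=\int\|Q^{-1/2}(P-QQ_d^{-1}P_d)\|_\F^2.
\end{align*}
Since $\Phi_\nu$ and $\mathcal I(\Phi_\nu)$ have diagonal limits, \eqref{cost} gives
\begin{equation}\label{pinch}
J(P_d,Q_d)+E\leq J(P,Q)+o(1).
\end{equation}
By minimality $E\to0$. Hence $PQ_d-QP_d\to0$ in $L^2$, and by Hermitian symmetry
\begin{equation}\label{ratio}
P'_{ij}q_j=Q'_{ij}p_j,\qquad P'_{ij}q_i=Q'_{ij}p_i.
\end{equation}
No $q_i$ vanishes identically, because $1=(\int P_{ii})^2\leq\int Q_{ii}\int P_{ii}^2/Q_{ii}$ and the last integral is bounded.

By \eqref{pinch}, $J(P_d,Q_d)\leq J(P_d,R)+o(1)$ for every fixed diagonal $R>0$ of degree at most $n$. The terms containing $\tau_\nu$ and the factor are the same on both sides. Fatou's lemma then shows that $q_i$ minimizes
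\[
r\mapsto\int\left(p_i^2/r+r\varphi_i\right)
\]
in comparison with all positive polynomials of degree at most $n$. By monotone convergence, it does so among the nonnegative ones as well.

Suppose that $P'_{ij}\not\equiv0$ for some $i<j$. By \eqref{ratio}, $p_i/q_i=p_j/q_j=:g$ almost everywhere. Optimality of $q_i$ under scaling gives $\int g^2q_i=\int q_i\varphi_i$. Comparing $q_j$ with $q_j+tq_i$ for $t>0$ gives
\[
\int q_i\varphi_j\geq\int g^2q_i\,\frac{q_j}{q_j+tq_i}.
\]
Letting $t\downarrow0$, we get $\int q_i\varphi_j\geq\int q_i\varphi_i$, which contradicts \eqref{order}.

Thus $P'$ is diagonal. Since $P'_0=I$, it is positive definite outside a finite set. Consequently $P^{-1}(P\Phi_\nu P)^{1/2}\to(\Phi^\circ)^{1/2}$ almost everywhere. These factors are uniformly bounded, so they converge in $L^2$.
\end{proof}

\begin{theorem}\label{thm:incons}
Let $m\geq2$ and $n\geq1$. Under the initialization assumption, there are a nonempty open set $\mathcal O\subset\Ffk_{m,n}$ and constants $\tau_0,\beta>0$ with the following property. Let the true spectrum $\Phi$ belong to $\Scal(\mathcal O)$, and run \eqref{scheme} on estimates $\hat\Phi_N$ which converge to $\Phi$ uniformly in probability. Then, with probability tending to one,
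\[
\int\|\Scal(P^{(\ell)},Q^{(\ell)})-\Phi\|_\F\geq\beta
\]
simultaneously for all $\ell\geq2$ and all $\tau\in(0,\tau_0]$.
\end{theorem}

\begin{proof}
For a density $\Psi$, the minimum of $J_0$ over its factors is
\[
F_\Psi(P,Q)=\int\tr\left[Q^{-1}P^2+Q\Psi-2(P\Psi P)^{1/2}\right].
\]
This is jointly continuous, and it vanishes exactly when $\Scal(P,Q)=\Psi$. By Lemma~\ref{lem:ball}, $F_{\Phi^\circ}\geq2b$ on $\partial\Bcal$ for some $b>0$. Note also that $(Q^\circ)^{-1}P^\circ=(\Phi^\circ)^{1/2}$. By Lemma~\ref{lem:first}, there are $\tau_0>0$ and an open neighborhood $\mathcal N$ of $\Phi^\circ$ in the uniform norm such that, for data $\Psi\in\mathcal N$ and $\tau\leq\tau_0$,
\[
F_\Psi>b\ \text{ on }\partial\Bcal,\qquad J_\tau(P^\circ,Q^\circ,V^{(1)})<b.
\]

For such data, suppose that some point of $\Bcal$ has cost less than $b$ with the factor $V^{(\ell-1)}$. This is true for $\ell=2$. By convexity, the cost is less than $b$ on the whole segment from that point to $(P^{(\ell)},Q^{(\ell)})$. The segment cannot meet $\partial\Bcal$, so $(P^{(\ell)},Q^{(\ell)})\in\Bcal$. Updating the factor does not increase the cost. By induction, all iterates with $\ell\geq2$ lie in $\Bcal$.

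Choose $\alpha\in(3/7,1)$ with $\Phi_\alpha\in\mathcal N$. By Lemma~\ref{lem:ball}, the distance from $\Phi_\alpha$ to the compact set $\Scal(\Bcal)$, in the norm $\int\|\cdot\|_\F$, is a positive number $2\beta$. Let $\mathcal O$ consist of the feasible pairs whose spectrum lies in $\mathcal N$ and at distance less than $\beta$ from $\Phi_\alpha$. This set is open and contains $(P_\alpha,Q_\alpha)$. For $\Phi\in\Scal(\mathcal O)$, we have $\hat\Phi_N\in\mathcal N$ with probability tending to one, and the claim follows.
\end{proof}

By the argument for \eqref{periodogram}, the theorem applies to the truncated periodogram whenever $f(N)\to\infty$ and $f(N)/\sqrt N\to0$, which is the setting of \cite{ZZ}. It covers every schedule $\tau_N\to0$ and every stopping rule that compares successive iterates.

\begin{remark}
The condition $m\geq2$ is sharp. For $m=1$, the update in \eqref{scheme} gives $V^{(1)}=\sqrt\Phi$, which is the optimal factor for every feasible pair. The second stage thus returns the global minimizer of \eqref{cost}.
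\end{remark}

\section{Conclusions}\label{sec:concl}

The dual problem of the transportation entropy method is convex for each spectral factor, but choosing the factor makes the estimation problem intractable. At any fixed order $n\geq6$, the best worst-case Itakura--Saito error attainable in polynomial time is of order $m$, unless $\mathrm P=\mathrm{NP}$, even when an exact model exists. The alternating scheme is inconsistent on an open set of models as soon as there are two channels.

Three cases remain open. Our reduction does not cover the orders $1\leq n\leq5$. It uses peaks of polynomial height, so it says nothing about spectra whose condition number is bounded independently of $m$. Finally, we do not know whether a fixed increase of the order makes the fitting problem tractable for all spectra in the class.

\end{document}
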